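# Refutable Inference of Loop Programs with Few Variables or Few Assignments

Claude

*Autonomous unpublished manuscript*

## Abstract

A class of functions is refutably inferable if one machine identifies every member of the class from examples and rejects the class on the examples of every other function. Miyahara showed that no positive bound on the nesting of loop programs yields such a class. We ask what happens when we also bound how much a program can store and how much it can overwrite.

Let $\mathcal{F}Loop(n,v,a)$ be the set of functions computed with nesting at most $n$, at most $v$ variables and at most $a$ instructions of the forms X:=0 and X:=Y. Each bound may be infinite. We prove that this class is refutably inferable if and only if $n=0$, or $v=1$, or $n=1$ and $a<\infty$, or $v<\infty$ and $a\le 1$. Just beyond this boundary the language has its full power: two variables suffice to compute all unary and binary primitive recursive functions, and two assignments suffice for all arities. The first statement lowers the four-register bound of Holzer and Kutrib to its optimal value.

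## 1. Introduction

A system that searches for a law in data should be able to report that its hypothesis space contains no correct law. Mukouchi and Arikawa [MA95] formalized this requirement as refutable inference. Jain, Kinber, Wiehagen and Zeugmann [JKWZ03] developed its general theory for recursive functions, including characterizations and hierarchies. It remains a separate problem to decide which restrictions of a given programming language meet the requirement.

Miyahara [Miy95] posed this problem for the loop programs of Meyer and Ritchie [MR67]. He showed that programs with unnested loops already form a class that is not refutably inferable. For positive results he turned to Tsichritzis's expressions for simple functions [Tsi70], and so stayed within nesting 1.

The programs in his negative result use more and more variables, and they overwrite these variables in more and more places. This suggests a question. *Is the failure caused by the loops, by the variables, or by the overwriting?*

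We answer the question for every combination of bounds on the three resources. There are exactly three minimal combinations that fail:
$$(n,v,a)=(1,2,\infty),\qquad (2,2,2),\qquad (2,\infty,0).$$
The main positive result concerns programs that have a bounded number of variables and overwrite only one of them. They form a refutably inferable class even if their length and nesting are unrestricted. Such a class contains functions that outgrow any given primitive recursive function.

We also determine what lies on the other side of the boundary. Holzer and Kutrib [HK05] proved that the register hierarchy of unary LOOP-computable functions collapses at level four, and they characterized the case of one register. We show that two variables suffice. We show that two assignments suffice as well, by writing every primitive recursive function as the difference of two functions computed with no assignment. This last step rests on the completeness of the reversible language SRL, which is due to Matos, Paolini and Roversi [MPR20].

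Section 2 gives the definitions. Section 3 treats the three failing classes. Section 4 proves the main positive result, and Section 5 completes the classification. Section 6 deals with two variables and with two assignments.

## 2. Refutable Inference and Loop Programs

Let $N=\{0,1,2,\dots\}$. A *class* is an indexed family of recursive functions. A *finite graph* is a finite set of input-output examples of one arity. A function *explains* a finite graph if it agrees with all the examples. A *presentation* of a total function lists all its examples in some order.

**Definition 1.** [MA95, Miy95] A machine *refutably infers* a class $C$ if it behaves as follows on every presentation of every total function $f$. If $f\in C$, its outputs converge to an index of $f$. If $f\notin C$, it eventually outputs "refute" and stops. The inference is *finite* if at most one index is output for each $f\in C$.

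We use the following form of the criteria in [MA95].

**Lemma 1.** (1) If $f\notin C$ and every finite part of the graph of $f$ is explained by a member of $C$, then $C$ is not refutably inferable.

(2) A class $C$ is refutably inferable if it satisfies the following conditions.

- (a) Every total function has a finite part that only finitely many functions in $C$ explain.
- (b) It is decidable whether a given finite graph is explained by a member of $C$.

*Proof.* (1) The examples of $f$ that cause refutation would also begin a presentation of a member of $C$.

(2) After each example, use (b) to test the examples read so far. Output "refute" if no member explains them, and otherwise output the least index that does. This identifies every $f\in C$. If $f\notin C$, then by (a) only finitely many candidates remain at some stage, and each of them is contradicted later. □

**Definition 2.** A *loop program* [MR67] is built from the *increment* X:=X+1, the *reset* X:=0 and the *copy* X:=Y by sequencing and by the construct LOOP X … END. A loop runs as many times as the value of X on entry. Variables other than the input variables start at 0. We allow the output variable to be an input variable.

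Resets and copies are called *assignments*, and their left-hand sides are called *targets*. For $n,a\in N\cup\{\infty\}$ and $1\le v\le\infty$, let $Loop(n,v,a)$ be the set of programs with nesting at most $n$, at most $v$ variables in total, and at most $a$ assignments in the program text. Let $Loop^1(n,v,a)$ be the subset of programs in which all assignments have the same target. The prefix $\mathcal F$ denotes the corresponding set of functions.

We write X++ for an increment, X+=c for $c$ increments, and X+=Y for LOOP Y X++ END. None of these contains an assignment.

**Example 1.** The following program $D_c$ has two variables and no nested loops. Whatever the value of Y, it changes X from $0$ to $c$, and from $x>0$ to $x-1$.

```
Y:=0; Y+=c+1; LOOP X Y:=0 END; X+=Y;
Y:=0; LOOP X X:=Y; Y++ END
```

Given values $f(0),\dots,f(d)$, put $c_x=f(x)+d-x$. Then $D_{c_0};\dots;D_{c_d}$ maps each $x\le d$ to $f(x)$. Indeed, the first $x$ blocks bring X to 0, the next one sets it to $c_x$, and the remaining $d-x$ blocks each subtract 1.

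**Example 2.** Let $A_0(x)=x+1$ and $A_{k+1}(x)=A_k^x(x)$, where the exponent denotes iteration. Enclosing X++ in $k$ loops on X computes $A_k$. Hence $A_k\in\mathcal FLoop(\infty,1,0)$.

The following standard facts are needed only in Section 6.

**Lemma 2.** [MR67, Min67, Ros84] Every unary primitive recursive function is computed in primitive recursive time by a register machine whose instructions are increment, and decrement with a jump on zero. The functions $A_k$ are nondecreasing, and every unary primitive recursive function is bounded by $A_k(x+2)$ for some $k$.

## 3. Three Small Classes Are Not Refutably Inferable

**Theorem 1.** A class of primitive recursive functions is not refutably inferable if it contains one of
$$\mathcal FLoop(1,2,\infty),\qquad \mathcal FLoop(2,\infty,0),\qquad \mathcal FLoop(2,2,2).$$

*Proof.* Take a recursive set $S$ that is not primitive recursive, and put
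$$f(x)=\sum_{i\in S,\ i\le x} i!\binom xi .$$
We have $x\in S$ if and only if $f(x)$ exceeds the sum of the terms with $i<x$. Thus $S$ is obtained from $f$ by course-of-values recursion, and $f$ is not primitive recursive. By Lemma 1(1), it suffices to reproduce $f$ on $\{0,\dots,d\}$, for any $d\ge1$, in each of the three classes.

For the first class, use Example 1.

For the second class, the program

```
C[0]++; LOOP X  C[d]+=C[d-1]; ... ; C[1]+=C[0]  END
```

leaves $\binom xi$ in C[i]. Add $i!$ times C[i] to a new output variable for each $i\in S$ with $i\le d$.

For the third class, note that $f$ agrees on $\{0,\dots,d\}$ with an integer polynomial $p$ of degree at most $d$. Choose $m=2c+2$ larger than $d+1$ and than $f(0),\dots,f(d)$. Expand $x+1-p(x)$ in powers of $x+1$ and reduce the coefficients modulo $m$. This gives
$$q(x)=\sum_{i\le d}q_i(x+1)^i\equiv x+1-p(x)\pmod m,\qquad q_i\in N.$$
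The instruction LOOP Y Y+=X END multiplies Y by $x+1$. So Horner's rule puts $q(x)$ into Y with nesting 2 and no assignment. Continue as follows.

```
X++;
LOOP Y
  LOOP X Y:=0 END;  X+=Y;  LOOP X X:=Y; Y++ END;  Y+=c
END;
OUTPUT X
```

For $u>0$, the body takes $(X,Y)=(u,y)$ to $(u-1,u+c)$. Hence X reaches 0 only in the state $(0,c+1)$. From that state the body sets X to $2c+1=m-1$. Thus X counts down modulo $m$. For $x\le d$ the output is $(x+1-q(x))\bmod m=f(x)$. □

The witness $f$ is recursive. So Theorem 1 also holds if machines are only required to refute on recursive functions, as in [JKWZ03].

## 4. Refutable Inference of Programs with One Target

In this section $v$ is finite. All programs use the same $v$ variables, and only the variable Z may be a target. The other $v-1$ variables never decrease, and we call them *counters*. A *state* is a vector of values of the variables.

We cover the states by finitely many boxes. On each box, we build the output of any program from operations that each raise the value at the least point of the box. A bound on this value then leaves only finitely many possible functions.

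Put $K_i=(v+2)^{3^i}$ for $0\le i\le 2v$, and put $K=K_{2v}$.

**Definition 3.** The *rays* are the sets $R_i=\{x\in N\mid x\ge K_i\}$. The *height* of $x$ in $R_i$ is $ht(x)=x-K_i$. A *ray function* maps a product of rays, possibly with no factors, into a ray. Its domain and codomain are part of its data. Its *excess* $e(F)$ is the height of its value at the least point of its domain. A projection has the selected factor as its codomain.

A ray function is *regular* if, for each argument, it is either independent of that argument or everywhere strictly increasing in it. A regular function is *good* if it is a constant, is a projection, or has positive excess.

Compositions of regular functions are regular. Every regular $F$ satisfies
$$ht(F(y))\ \ge\ e(F)+\sum_{l:\ F\text{ depends on }y_l} ht(y_l). \tag{1}$$

**Definition 4.** Let $G=(G_1,\dots,G_r)$, with $r\le v$, map a product of rays into itself. Suppose that $G_l(y)\ge y_l$ holds identically for all indices $l$ with at most one exception. An *iterate* of $G$ is a ray function
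$$H(u,y)=G^{\,u-m}(y)_i,$$
where $u$ ranges over a ray $R_k$ and $0\le m<K_k-v$. Its codomain is that of $G_i$. It is *trivial* if $H(u,y)=G_i(y)$ identically.

Let $\mathcal E$ be the least set of ray functions with at most $v$ arguments that contains the constants and projections and is closed under forming $O(F_1,\dots,F_r)$. Here the $F_l\in\mathcal E$ have a common domain, and $O$ is one of the following *operations*:

- the successor $R_k\to R_k$;
- an inclusion $R_k\to R_{k'}$ with $k'<k$;
- a nontrivial iterate of a map whose coordinates are in $\mathcal E$.

**Lemma 3.** Let $H$ be a nontrivial iterate of a map $G$ with good coordinates. Then $H$ is regular and $e(H)\ge1$. Moreover, $H$ is determined by $i$, $m$, the rays involved, and a set of coordinates $G_l$ that all satisfy $e(G_l)<e(H)$.

*Proof.* Draw an edge $l\to l'$ if $G_{l'}$ depends on $y_l$. All vertices but at most one have a self-loop. If $l$ has a self-loop, then goodness and (1) leave two possibilities. Either $G_l(y)=y_l$ identically, and we call $l$ *idle*, or $G_l(y)>y_l$ identically, and we call $l$ *active*.

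If $i$ is idle, or has no self-loop and only idle predecessors, then $H$ is trivial. So either $i$ is active, or all its predecessors have self-loops and one of them is active. In both cases $G^t(y)_i$ is strictly increasing in $t\ge1$.

The function $G^t(y)_i$ is strictly increasing in $y_l$ if there is a walk of length $t$ from $l$ to $i$. Otherwise it is independent of $y_l$. A shortest such walk of positive length, if there is one, has length at most $v$ and meets a vertex with a self-loop. Hence the existence of a walk does not depend on $t\ge v$. This shows that $H$ is regular.

Only the coordinates $G_l$ for which $i$ is reachable from $l$, including $l=i$, affect $H$. Let $y^t$ be the image of the least point under $G^t$. By (1), we have $ht(y^t_l)\ge e(G_l)$ for $t\ge1$, and $ht(y^{t+1}_{l'})\ge ht(y^t_l)$ along each edge $l\to l'$. Following a path of length less than $v$ from $l$ to $i$ gives $ht(y_i^v)\ge e(G_l)$. Since $K_k-m>v$, we obtain
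$$e(H)>ht(y^v_i)\ge e(G_l)\ge 0. \qquad\square$$

**Lemma 4.** The set $\mathcal E$ is closed under composition, and its members are good. For each $e$, only finitely many members have excess at most $e$.

*Proof.* Closure follows by induction on the construction of the outer function.

Goodness also follows by induction on the construction. Every operation $O$ is regular and has positive excess, by Lemma 3 in the case of iterates. So $F=O(F_1,\dots,F_r)$ is regular, and (1) gives
$$e(F)\ \ge\ e(O)+\sum_{l:\ O\text{ depends on argument }l}e(F_l)\ \ge\ 1. \tag{2}$$

We prove finiteness by induction on $e$. There are finitely many domains and codomains, and hence finitely many constants and projections of excess at most $e$. Any other member of excess at most $e$ is determined by $O$ and by the $F_l$ that occur in (2). These $F_l$ have excess less than $e$, and $e(O)\le e$. By Lemma 3 and the induction hypothesis, there are finitely many choices for all of them. □

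In the next two lemmas we assume that the only assignment is the reset Z:=0. This loses nothing, since Z:=Z can be dropped and Z:=W is equivalent to Z:=0; Z+=W.

**Lemma 5.** Let $Q$ be a program that contains a reset. There is a nondecreasing function $\varphi$ with the following property. Suppose that $Q$ takes $(c,z)$ to $(c',z')$, where $z$ is the value of Z, and $c$ lists the values of the counters occurring in $Q$ and has positive entries. Then $z'\le\varphi(c')$. If $z>0$, then also $z'\ge\varphi(c)$.

*Proof.* For any program $Q$ and positive vector $c$, let $Q_c:N\to N$ be the effect of $Q$ on Z when all increments of counters are deleted and the counters are held at $c$. We prove three statements by induction on $Q$.

- (a) $Q_c(z)$ is nondecreasing in $c$ and $z$.
- (b) If $Q$ has no reset, then $Q_c(z)\ge z$. If it has one, then $Q_c$ is constant on the positive integers.
- (c) If $Q$ takes $(c,z)$ to $(c',z')$, then $Q_c(z)\le z'\le Q_{c'}(z)$.

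They hold for single instructions and are preserved by sequencing. Let $Q$ be a loop with body $B$, and put $g=B_c$.

We claim that $g^t(z)$ is nondecreasing in $t\ge1$. This is clear if $B$ has no reset. Otherwise $g$ has a constant value $b$ on the positive integers, and $g(0)\le b$. Then $g(b)=b$. The sequence $g(z),g^2(z),\dots$ is constantly $b$ for $z>0$. For $z=0$ it is either constantly 0 or equal to $g(0),b,b,\dots$. This proves the claim.

Now $Q_c(z)=g^{c_W}(z)$ for a loop on a counter W, and $Q_c(z)=g^z(z)$ for a loop on Z. The latter vanishes at $z=0$. Statements (a) and (b) follow. During an actual run the counters stay between $c$ and $c'$. So if the loop runs $t$ times, then
$$Q_c(z)=B_c^t(z)\le z'\le B_{c'}^t(z)\le Q_{c'}(z).$$
This proves (c). Finally, take $\varphi(c)=Q_c(1)$. □

The boxes defined next play a role similar to Ben-Amram's contexts [BA10], which record the variables known to be zero in a growth-rate analysis of nondeterministic loops.

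**Definition 5.** A *box of level $j$*, where $0\le j<v$, is a set of states specified as follows.

- Exactly $j$ counters are *fixed*, each at a value less than $K_{2j}$.
- The other counters are *free* and range over $R_{2j+2}$.
- Z is either fixed at a value less than $K_{2j+1}$, or is free and ranges over $R_{2j+1}$.

We write $P:\tau\to\tau'$ if $P$ maps the box $\tau$ into the box $\tau'$, and the final value of each free variable of $\tau'$, as a ray function of the free variables of $\tau$, belongs to $\mathcal E$.

By Lemma 4, these arrows compose.

Suppose that a set of states is specified like a box, except that some fixed values are too large. We *enlarge* it to a box as follows. While some fixed counter is at least $K_{2j}$, make it free and pass to level $j-1$, extending all the rays accordingly. At the end, make Z free if its value is too large. The coordinates of the inclusion into this box belong to $\mathcal E$. In particular, every single state can be enlarged to a box, so the finitely many boxes cover all states.

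**Lemma 6.** For every program $P$ and box $\tau$, there is a box $\tau'$ with $P:\tau\to\tau'$.

*Proof.* We use induction on $P$. A reset fixes Z at 0. An increment of a free variable is a successor operation. After an increment of a fixed variable, we enlarge if necessary. Sequencing is composition, and so is a loop on a variable that is fixed in $\tau$.

It remains to treat $P=$ LOOP U $B$ END, where U is free in $\tau$. Let $j$ be the level of $\tau$. Put $\tau_0=\tau$, and use the induction hypothesis to choose $B:\tau_t\to\tau_{t+1}$ for all $t$. Let $m$ be the least index with $\tau_m=\tau_{m+1}$, or $\infty$ if there is none. We shall bound $m$.

Along this sequence, free counters stay free and fixed counters do not decrease. Call step $t$ *quiet* if $\tau_t$ and $\tau_{t+1}$ have the same fixed counters with the same values. Consider the sum of $K_{2j}-w$ over the values $w$ of the fixed counters. Its terms are positive, and it decreases at every step that is not quiet. Hence at most $L=vK_{2j}$ steps are not quiet.

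Consider a nonempty block of consecutive quiet steps, all before step $m$. Its boxes have a common level $j'\le j$ and differ only in Z. Put $k=K_{2j'+1}$. Let $z_t$ be the value of $\min(Z,k)$ on $\tau_t$, which is the same for all states of $\tau_t$. Then $z_t\ne z_{t+1}$ throughout the block.

Obtain $B'$ from $B$ by unrolling the loops on the fixed counters and deleting the increments of these counters. A loop on a counter fixed at 0 disappears. No fixed counter is incremented in a quiet step, so $B$ and $B'$ act identically in the block. All counters occurring in $B'$ are free, and hence positive.

*Case 1: $B'$ contains a reset.* Take $\varphi$ from Lemma 5. Put $b=\min(k,\sup\varphi)$, where the supremum is over the range of the free counters. Lemma 5 gives $z_{t+1}\le b$, with equality if $z_t>0$. Suppose that the block contains three steps $t,t+1,t+2$. If $b=0$, then $z_{t+1}=z_{t+2}=0$. If $b>0$, then one of $z_t,z_{t+1}$ is positive, and the two values after it both equal $b$. Both conclusions are impossible. So the block has at most two steps.

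*Case 2: $B'$ contains no reset.* Then $z_t$ strictly increases, and the block has at most $K_{2j+1}$ steps.

Case 2 cannot occur if U is Z. To see this, let $t$ be a step of such a block. Every reset of $B$ lies inside a loop on a counter that is still 0 in $\tau_{t+1}$. So a run from $\tau$ executes no reset in its first $t+1$ iterations. Since Z starts at a value of at least $K_{2j+1}\ge k$, we get $z_t=z_{t+1}=k$, a contradiction.

The quiet steps before step $m$ form at most $L+1$ blocks. Put $x=K_{2j}$, so that $v\le x-2$ and $L=vx$. If U is Z, then
$$m+v\le 3L+2+v<x^3=K_{2j+1}.$$
If U is a counter, then
$$m+v\le L+v+(L+1)x^3<x^2+x^5<x^9=K_{2j+2}.$$
In both cases $m+v$ is less than the least value of U in $\tau$.

Let $G$ be the map induced by $B$ on the free variables of $\tau_m=\tau_{m+1}$. Its coordinates are in $\mathcal E$, and only the coordinate Z can decrease. On a state of $\tau$ in which U has value $u$, the program $P$ acts as $B^m$ followed by $G^{u-m}$. So each free coordinate of the result is an iterate of $G$ applied to members of $\mathcal E$. It belongs to $\mathcal E$ by definition if the iterate is nontrivial, and by Lemma 4 if it is trivial. Hence $P:\tau\to\tau_m$. □

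**Theorem 2.** Let $v$ be finite.

(1) For all $s$ and $M$, only finitely many $s$-ary functions in $\mathcal FLoop^1(\infty,v,\infty)$ are bounded by $M$ on $\{0,\dots,K\}^s$.

(2) Every unary function in this class is constant or strictly increasing on $\{x\mid x\ge K\}$.

(3) For all $n,a\in N\cup\{\infty\}$, the class $\mathcal FLoop^1(n,v,a)$ is refutably inferable.

*Proof.* (1) There are finitely many choices of input and output variables. Fix one. If a box contains an initial state, then all its non-input variables are fixed at 0. Its least point is therefore an initial state with inputs at most $K$. By Lemma 6, the function on this box is a constant at most $M$, or a member of $\mathcal E$ with excess at most $M$. Lemma 4 leaves finitely many possibilities on each of the finitely many boxes.

(2) Any box containing the initial state for $x=K$ contains the initial states for all $x\ge K$. Apply Lemmas 6 and 4.

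(3) Part (1) gives condition (a) of Lemma 1. We prove condition (b).

For states $\xi,\xi'$, write $\xi\equiv_M\xi'$ if they become equal when every entry above $M$ is replaced by $M$. Every program $P$ satisfies
$$\xi\equiv_{M+K}\xi'\ \Longrightarrow\ P(\xi)\equiv_M P(\xi'). \tag{3}$$
Indeed, $\xi$ and $\xi'$ lie in a common box, on which each coordinate of $P$ is constant or regular. If a coordinate depends on a variable in which $\xi$ and $\xi'$ differ, then both its values are at least $M$ by inequality (1). Otherwise its two values are equal.

Let a finite graph be given, and let $M$ exceed all its output values. The *type* of a program $Q$ is the table of the $\equiv_{M+K}$-classes of $Q(\xi)$ for $\xi\in\{0,\dots,M+2K\}^v$. The number of types has a computable bound $T$. By implication (3), programs $Q,Q'$ of the same type satisfy $Q(\xi)\equiv_{M+K}Q'(\xi)$ for all $\xi$.

We claim that replacing an occurrence of $Q$ in $P$ by such a $Q'$ preserves the final state up to $\equiv_M$. Consider the run in which the first $h$ executions of this occurrence use $Q'$ and all later ones use $Q$. The runs for $h$ and $h+1$ coincide until execution number $h+1$, if there is one. After that execution their states are $\equiv_{M+K}$-equivalent. What remains of both runs is the execution of one and the same program, obtained by writing out the outstanding iterations of the enclosing loops. By implication (3), their final states are $\equiv_M$-equivalent. For $h=0$ we have the run of $P$, and for large $h$ we have the run of the modified program. This proves the claim.

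Parse programs as trees with binary sequencing nodes and unary loop nodes. Suppose that some program in $Loop^1(n,v,a)$ explains the graph, and take one with the fewest nodes. Replacing a node by one of its descendants keeps the program in $Loop^1(n,v,a)$. By the claim, no type can repeat along a branch. So the tree has height at most $T$, and a finite search decides (b). □

## 5. Refutable Inference of Unnested Programs and the Classification

For unnested loops, a bound on the assignments alone is enough. The proof adapts Tsichritzis's description of simple functions as piecewise affine functions [Tsi70].

**Theorem 3.** For finite $a$ and $1\le v\le\infty$, the class $\mathcal FLoop(1,v,a)$ is refutably inferable.

*Proof.* For $T\ge1$, write $x\sim_T x'$ if $x=x'$, or if $x,x'\ge T$ and $x\equiv x'\pmod T$. This relation is compatible with addition. Extend it to vectors coordinatewise.

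A program is a sequence of *top-level instructions*, each of which is a single instruction or an unnested loop. Call such an instruction *special* if it contains an assignment. The others compute affine maps with coefficients in $N$, and so they preserve $\sim_T$.

Put $p=a!$ and $q=2p$. We claim that a special instruction maps each $\sim_{qT}$-class affinely into one $\sim_T$-class. Only loops need an argument. The body acts by $y_i\mapsto y_{\pi(i)}+c_i$, where we add a dummy coordinate $y_0=0$ with $\pi(0)=0$ and $c_0=0$. The map $\pi$ moves at most $a$ indices, so $\pi^{t+p}=\pi^t$ for $t\ge p$. After $u$ iterations, coordinate $i$ equals
$$y_{\pi^u(i)}+\sum_{t<u}c_{\pi^t(i)}. \tag{4}$$
On a $\sim_{qT}$-class, $u$ is either constant or ranges over $u_0+qTN$ with $u_0\ge qT$. The first case is immediate. In the second case $\pi^u(i)$ is constant, and the sum equals $\sigma+d(u-u_0)/p$. Here $d$ is the sum over one period of length $p$, and $\sigma\ge(2T-1)d$. These values are all $\sim_T$-equivalent, which proves the claim.

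Thus a whole program maps each $\sim_{q^aT}$-class affinely into one $\sim_T$-class. Taking $T=1$, we see that an $s$-ary function in the class is determined by its values on $\{0,\dots,3q^a\}^s$. This gives condition (a) of Lemma 1.

For condition (b), first let $v$ be finite. Given $r$ examples with outputs less than $M$, put $T=q^aM$. Take a shortest program that explains them, if there is one. Replacing the state between two top-level instructions by a $\sim_T$-equivalent state does not change the outputs on the examples. This has two consequences.

First, distinct top-level prefixes give distinct $r$-tuples of $\sim_T$-classes on the examples, since otherwise the part between them could be deleted. So there are at most $(2T)^{vr}$ top-level instructions.

Second, the assignments divide each loop body into at most $a+1$ stretches of increments, and no stretch increments one variable $2T$ or more times. Otherwise we could delete $T$ of these increments, which changes the $c_i$, and hence (4), only within $\sim_T$.

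The length of the program therefore has a computable bound, and (b) follows.

For $v=\infty$, it is enough to show that $s+3a+1$ variables suffice for arity $s$. The *principal* variables of a special instruction are its loop variable, if any, and the variables in its assignments. Their number, summed over all special instructions, is at most $3a$. Every other variable only gains a constant multiple of the loop count.

We simulate the program, keeping each old variable as a known affine expression, with coefficients in $N$, in the inputs and the new variables used so far. An instruction that is not special only changes these expressions. For a special instruction, we load its principal variables into new variables and run it on them, and we update the expressions of the other variables. At the end we load the output into one more new variable. Loading an affine expression needs neither assignments nor nested loops. □

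**Theorem 4.** The class $\mathcal FLoop(n,v,a)$ is refutably inferable if and only if one of the following holds:

- (i) $n=0$;
- (ii) $v=1$;
- (iii) $n=1$ and $a<\infty$;
- (iv) $v<\infty$ and $a\le1$.

*Proof.* In case (i), the members of arity $s\le v$ are the functions $x_i+k$ and, unless $a=0$ and $s=v$, the constants. Lemma 1(2) applies directly. In cases (ii) and (iv), every program has at most one target, so Theorem 2 applies. Case (iii) is Theorem 3.

Suppose that none of the conditions holds. Then $n\ge1$ and $v\ge2$. If $n=1$, then $a=\infty$. If $n\ge2$, then $v=\infty$ or $a\ge2$. In each case Theorem 1 applies. □

## 6. Two Variables or Two Assignments Give All Primitive Recursive Functions

By Theorem 2(2), neither one variable nor one assignment suffices to compute $x\bmod 2$. We now show that a second variable, or a second assignment, removes every restriction.

**Lemma 7.** Every unary primitive recursive function is computed by a program with two variables X and Y, with input and output in X, whatever the initial value of Y.

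*Proof.* Let $\mathcal U$ be the set of functions computed in this way. It is closed under composition and contains the constants and the successor. By Example 1, it contains the predecessor and an extension of every finite table.

The key closure property is
$$f,g\in\mathcal U\ \Longrightarrow\ \big(x\mapsto g^x(f(x))\big)\in\mathcal U. \tag{5}$$
If F and G are programs for $f$ and $g$, use the following program.

```
Y:=0; Y++;
LOOP X   LOOP Y F END;  G;  Y:=0   END;
LOOP Y F END
```

For $x>0$, F runs only in the first iteration. For $x=0$, it runs only in the last line.

By (5), $\mathcal U$ contains $cx$ and $c\,2^x$ for each constant $c$. With $f$, it contains $x+f(x)$ and $\max(f(x)-x,0)$. Iterating a finite table for the cyclic successor gives $x\bmod m$. Hence $\mathcal U$ contains all periodic functions.

Next, let $h(0)=0$ and $h(x+1)-h(x)\in\{0,1\}$ for all $x$. Then
$$\text{if some } b\in\mathcal U \text{ satisfies } b(x+h(x))=h(x+1)-h(x)\text{ for all }x,\text{ then } h\in\mathcal U. \tag{6}$$
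Indeed, $g(z)=z+1+b(z)$ satisfies $g^x(0)=x+h(x)$, and we can subtract $x$. Taking for $b$ the indicator of $z\equiv m-1\pmod{m+1}$, we obtain $\lfloor x/m\rfloor\in\mathcal U$.

Given $c_0,\dots,c_{m-1}\in N$, put $g(z)=z+mc_{z\bmod m}$. For $r=x\bmod m$ we have $g^x(r)=r+mc_rx$. Dividing twice by $m$ shows that $\mathcal U$ contains
$$x\mapsto\lfloor c_{x\bmod m}\,x/m\rfloor. \tag{7}$$

Now let $f$ be primitive recursive, and take a register machine for it from Lemma 2. We may assume that it uses the first register for input and output and clears the other registers before halting. We use the prime coding of Minsky and Conway [Min67, Con72]. Assign 2 to the first register, distinct odd primes to the other registers and to the non-halting states, and 1 to the halting state. The code of a configuration is the number of its state times the register primes raised to their contents.

Let $m$ be the product of all the primes used. One step multiplies the code by a fraction whose denominator divides $m$, and this fraction depends only on the code modulo $m$. We leave halting configurations unchanged. So one step is a map of the form (7).

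Put the initial code $c\,2^x\ge x+2$ into X. Copy it to Y, apply $A_k$ to Y for a sufficiently large $k$, and iterate the step Y times. This shows that $2^{f(x)}\in\mathcal U$.

If $f$ takes only the values 0 and 1, then $f=2^f-1\in\mathcal U$. For $h(x)=\lfloor\log_2\max(x,1)\rfloor$, the map $x\mapsto x+h(x)$ is strictly increasing, so the function $b$ in (6) can be chosen primitive recursive and 0,1-valued. Hence $h\in\mathcal U$. For arbitrary $f$, we conclude that $f(x)=h(2^{f(x)})$ is in $\mathcal U$. □

A copy is a reset followed by a loop, and a reset is a loop of decrements. Lemma 7 therefore also holds for versions of the language that have no copies, or that have decrements in place of assignments.

Put $\langle x,y\rangle=x+(x+y)^2$. This map is injective and has primitive recursive inverses. The program Y+=X; LOOP Y X+=Y END puts $\langle x,y\rangle$ into X without assignments.

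**Lemma 8.** For every primitive recursive $f$, some program without assignments leaves in two of its variables values whose difference is $f(x)$.

*Proof.* In the language SRL [Mat03], variables hold integers. The instructions are X++, X−− and FOR X $Q$ END, where $Q$ contains no increment or decrement of X. The last instruction applies $Q^x$ for the value $x$ of X, which may be negative. The inverse of a program is obtained by reversing all sequences and exchanging ++ with −−.

Represent each variable as a difference $X^+-X^-$, with the inputs in the positive parts. Translate X++ and X−− into increments of $X^+$ and $X^-$, respectively. Translate FOR X $Q$ END into
$$\text{LOOP }X^+\ Q^*\text{ END; LOOP }X^-\ (Q^{-1})^*\text{ END},$$
where $*$ denotes the translation. By induction on nesting, the translation acts on differences as the original program does. It contains no assignments.

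It remains to know that SRL computes every primitive recursive function. This is the theorem of [MPR20]. We include a short proof for our input convention.

Call $f:N^s\to\mathbb Z$ *clean* if some SRL program, started with zero work variables, adds $f(x)$ to a result variable and restores all other variables. It suffices to leave $f(x)$ in some variable: we then add that variable to a new result variable and run the inverse program, following Bennett [Ben73]. Clean functions include the constants and projections. They are closed under $+$, $-$, $\times$, bounded sums, and substitution of nonnegative clean functions.

The instructions A+=B; B−=A; A+=B take $(a,b)$ to $(b,-a)$. Repeating them $2x$ times from $(1,0)$ shows that $(-1)^x$ is clean. Hence so are
$$x\bmod2=\sum_{i<x}(-1)^i\qquad\text{and}\qquad\lfloor x/2\rfloor=\sum_{i<x}(i\bmod 2).$$

Let $F:N^r\to N^r$ and $G:N^r\to\mathbb Z^r$ have clean coordinates, with $G(F(x))=x$. Then $F^t(x)$ is clean as a function of $t$ and $x$. Indeed, the sequence
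$$y\mathrel{+}=F(x);\quad x\mathrel{-}=G(y);\quad x\mathrel{+}=y;\quad y\mathrel{-}=x$$
takes $(x,0)$ to $(F(x),0)$ and can be repeated. Apply this to $x\mapsto2x$ and to $(x,h)\mapsto(\lfloor x/2\rfloor,\,2h+(x\bmod2))$. The inverse of the latter is the same map with the roles of $x$ and $h$ exchanged. It follows that $2^t$ and $\lfloor x/2^t\rfloor$ are clean.

The indicator of $x\le y$ equals $\lfloor(2^{x+y}+y-x)/2^{x+y}\rfloor$, so it is clean. Hence equality is clean, and bounded sums give the two inverses of $\langle\cdot,\cdot\rangle$. Finally, a primitive recursion with clean step function $g$ is obtained by iterating
$$(x,i,w,h)\mapsto(x,\ i+1,\ g(x,i,w),\ \langle w,h\rangle),$$
which has a clean left inverse. □

**Theorem 5.** There are constants $a_0$ and $v_0$ such that every primitive recursive function $f$ of arity $s\ge1$ has the following properties.

(1) $f\in\mathcal FLoop(\infty,\max(s,2),a_0)$.

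(2) $f$ is the difference of two members of the refutably inferable class $\mathcal FLoop(\infty,s+v_0,0)$.

(3) $f\in\mathcal FLoop(\infty,s+v_0,2)$.

*Proof.* Define $U(2^e(2\langle w,t\rangle+1))$ to be the output of register machine $e$ on input $w$, if it halts within $t$ steps. Let $U$ be 0 in all other cases. This is one fixed primitive recursive function.

By repeated pairing, fold the inputs into a code $w$ held in the first variable X. By Lemma 2, some machine $e$ computes $f$ from $w$ within $A_k(w+2)$ steps for some $k$. Let Y be a second variable. Execute Y+=X; Y+=2, and apply $A_k$ to Y. Its value is now some $t\ge A_k(w+2)$. Pair X with Y, double X, increment it, and double it $e$ more times.

So far we have used $\max(s,2)$ variables and no assignment, and it remains to apply $U$ to X. Appending a fixed program for $U$ from Lemma 7 proves (1). Appending a fixed program from Lemma 8 proves (2), where refutable inferability follows from Theorem 4. If the latter program leaves its two values in A and B, then

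```
LOOP B   Y:=0; LOOP A A:=Y; Y++ END   END
```

leaves their difference in A. This proves (3). □

Unlike the finite inference considered in [Miy95], inference of our classes can require changes of hypothesis, even when there are no assignments.

**Corollary 1.** For some finite $n$ and $v$, the class $\mathcal FLoop(n,v,0)$ is refutably inferable but not finitely inferable, and equivalence of its programs is undecidable.

*Proof.* Apply Lemma 8 to the indicator of "machine $e$ halts on input 0 within $t$ steps". Replace the input $e$ by $e$ initial increments. This effectively gives two programs in a fixed set $Loop(n,v,0)$ that are equivalent if and only if machine $e$ does not halt.

A finite inference machine would decide equivalence. Run it on the first function until it outputs an index. The second function equals the first if and only if it explains the examples read so far. Refutable inferability is case (iv) of Theorem 4. □

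## 7. Concluding Remarks

We have determined which bounds on nesting, variables and assignments make loop programs refutably inferable. With finitely many variables and one target, nesting needs no bound at all. With a second variable or a second assignment, and no other restriction, all unary primitive recursive functions appear.

The classification also settles how far these resources can slice a class into refutably inferable pieces. The classes $\mathcal FLoop(1,\infty,a)$ with finite $a$ exhaust the simple functions. No such series exists for nesting 2. The function $x^2\cdot(x\bmod2)$ is neither eventually monotone nor of linear growth, so it lies in no refutably inferable class $\mathcal FLoop(n,v,a)$.

Our inference machines use exhaustive search, and we claim no efficiency for them. We have not determined the least $n$ and $v$ in Corollary 1. We also leave open whether two variables and two assignments suffice simultaneously, that is, whether $a_0$ can be taken to be 2.
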